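# A short proof of the regret bound for tracking treatment effect heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract** Heterogeneous treatment effects (HTE) may drift while the data used to estimate them are being collected. Qin, Li, Wang and Zhou (2024) proposed the online estimator ETHOS for this situation. Their main theorem bounds its expected dynamic regret over $T$ rounds by $O(\sqrt{T(1+P_T)})$, where $P_T$ is the path length of the comparators and $\log\log T$ is counted as a constant. We prove this theorem by telescoping one nonnegative potential and completing a square. The proof imports no regret bound, leaves the algorithm unchanged, and gives a smaller explicit bound. The accompanying high-probability bound and lower bound also receive short proofs. We further show that the suppressed $\log\log T$ is really incurred by ETHOS, and that our argument removes it when the initial weights are geometric.

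**Keywords** Heterogeneous treatment effects · Dynamic regret · Online ensemble · Potential function

## 1 Introduction

Personalized decisions depend on knowing how the effect of a treatment varies among individuals. Most estimators of this variation are designed for samples from one fixed distribution (Hill, 2011; Wager & Athey, 2018). In a deployed system, however, the population, the treatment policy and the effect itself can all change.

Qin et al. (2024) modeled this as an online learning problem. Their method, ETHOS, runs gradient descent on a surrogate loss at several learning rates and averages the results with exponential weights. Their main result, Theorem 4, bounds its expected dynamic regret. The proof follows Zhang et al. (2018), which is the simplest earlier route we know. It needs a regret theorem for exponential weights, a dynamic regret theorem for gradient descent, and a calculation that finds the optimal learning rate for each path length and locates it in the grid.

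We take a shorter route. For a base estimator, we add its negative log-weight to its squared distance from the comparator, with suitable scaling. In each round this potential pays for the regret of the whole ensemble, up to small errors. We then use a base estimator whose learning rate is close to the *average excess regret*. That average is at most one in natural units, so the grid is visibly long enough, and no optimal rate has to be computed.

The paper makes three contributions. The first is a self-contained proof of the main theorem for every horizon, initialization and comparator sequence. It consists of Propositions 1 and 2 and Lemma 3. The second is a short proof of each of the two companion theorems. The third concerns the term $\sqrt T\log\log T$, which Qin et al. absorb into their $O(\cdot)$ notation. We display this term, prove that no analysis of ETHOS can remove it, and obtain the rate without it for other initial weights.

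Section 2 reviews earlier arguments, and Sects. 3 and 4 recall the problem and the method. Section 5 contains the main proofs, Sect. 6 treats the initial weights, and Sect. 7 concludes. Statements 1–6 are numbered like their counterparts in Qin et al. (2024).

## 2 Related work

Zinkevich (2003) bounded the dynamic regret of gradient descent in terms of path length. Zhang et al. (2018) reached the optimal rate by aggregating a geometric grid of learning rates, with nonuniform initial weights. ETHOS applies their scheme, with uniform weights, to an inverse-propensity estimate in the style of Horvitz and Thompson (1952). Table 1 compares that line of proof with ours.

**Table 1** What each step uses

| Step | Qin et al. (2024) and the results they invoke | This paper |
|---|---|---|
| Surrogate loss | Bias–variance decomposition | A loss difference is affine in the target |
| Weights | Log-sum-exp of cumulative losses, Hoeffding's lemma | One weight, a chord of the exponential |
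| Moving comparator | Summation by parts, four auxiliary estimates | One difference of squares |
| Learning rate | Optimal rate, range of $P_T$, formula for the grid index | Completing a square |
| High probability | Differentiation under the expectation, Azuma's inequality | The same chord, Markov's inequality |

Recent work derives dynamic regret bounds from switching regret (Wang et al., 2026a) or interval regret (Wang et al., 2026b). These reductions also cover curved losses. They require a learner with such a guarantee on an enlarged domain, so they concern other algorithms and rest on a further regret theorem.

Our one-round estimates are classical. The log-weight is the relative-entropy potential of Freund and Schapire (1999), and the squared distance is the usual potential for gradient descent; see Bansal and Gupta (2019) for this style of proof. The resulting term $(D^2+2DP_T)/(2\eta)$ also appears in Hu et al. (2023). The chord bound goes back to Hoeffding (1963) and Azuma (1967). Choosing a learning rate from the realized regret is borrowed from the analysis of Squint (Koolen & van Erven, 2015). Our contribution is to combine these devices so that the intermediate regret theorems and the tuning by path length are no longer needed.

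## 3 Problem setup

A unit has covariates $x\in\mathcal X$, a treatment $w\in\{-1,1\}$ and potential outcomes $Y(1),Y(-1)$. Effects are estimated by a function $h(x;\theta)$ with parameter $\theta\in\Theta$. Norms are Euclidean. Round $t=1,\dots,T$ has two steps:

1. The learner commits to $\theta_t\in\Theta$.
2. An example $(x_t,w_t,y_t)$ is drawn from a distribution $\mathcal D_t$ and shown together with $p_t=P(w_t\mid x_t)$.

The distribution $\mathcal D_t$ may depend on the past and on $\theta_t$. Write $\mathbb E_t$ for expectation given everything that precedes the draw in round $t$. The effect and the loss in that round are

$$\tau_t(x)=\mathbb E_t[Y_t(1)-Y_t(-1)\mid x_t=x],\qquad f_t(\theta)=\tfrac12\,\mathbb E_t\big[(h(x_t;\theta)-\tau_t(x_t))^2\big].$$

The dynamic regret against a fixed sequence $u_1,\dots,u_T\in\Theta$ is

$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u_t)\big).$$

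**Assumption 1** (*SUTVA and consistency*) The potential outcomes of each unit are well defined, and $y_t=Y_t(w_t)$.

**Assumption 2** (*Strong ignorability*) Under $\mathcal D_t$, the treatment is independent of the potential outcomes given $x_t$. Each treatment has conditional probability greater than a constant $\varepsilon\in(0,1/2)$.

**Assumption 3** (*Boundedness*) We have $|y_t|\le B$, $|h|\le H$ and $\|\nabla_\theta h\|\le G$.

**Assumption 4** (*Convexity*) The set $\Theta$ is closed and convex with diameter at most $D$. The squared error $(h(x;\theta)-\tau)^2$ is convex in $\theta$ for each $x$ and each target $\tau$.

All of these conditions come from Qin et al. (2024), where closedness is implicit in the use of projections. Their further conditions, $0\in\Theta$ and $\|x\|\le A$, are not needed for our upper bounds.

## 4 The ETHOS method

Since $\tau_t$ is never observed, ETHOS learns from a computable substitute for $f_t$.

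**Definition 1** (*Surrogate loss*) Let $\hat\tau_t=w_ty_t/p_t$. The surrogate loss and the surrogate regret in round $t$ are

$$\hat f_t(\theta)=\tfrac12\big(h(x_t;\theta)-\hat\tau_t\big)^2,\qquad \Delta_t=\hat f_t(\theta_t)-\hat f_t(u_t).$$

**Proposition 1** *For every $t$, $\mathbb E_t[\Delta_t]=f_t(\theta_t)-f_t(u_t)$.*

*Proof* By Assumptions 1 and 2, $\mathbb E_t[\hat\tau_t\mid x_t]=\sum_{w=\pm1}w\,\mathbb E_t[Y_t(w)\mid x_t]=\tau_t(x_t)$. Given $x_t$, the difference $\Delta_t$ is affine in $\hat\tau_t$, because $\hat\tau_t^2$ cancels. Replacing $\hat\tau_t$ by $\tau_t(x_t)$ therefore preserves its mean. □

**Proposition 2** *Let $\tilde G=(H+B/\varepsilon)G$. Then $\|\nabla\hat f_t\|\le\tilde G$ on $\Theta$, so any two values of $\hat f_t$ differ by at most $\tilde GD$.*

*Proof* We have $\nabla\hat f_t=(h-\hat\tau_t)\nabla_\theta h$ and $|\hat\tau_t|\le B/\varepsilon$. □

**Algorithm** (ETHOS; Algorithms 1 and 2 of Qin et al., 2024) Set

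$$\alpha=\frac1{\tilde GD}\sqrt{\frac8T},\qquad N=\Big\lceil\tfrac12\log_2\big(1+\tfrac{4T}7\big)\Big\rceil+1,\qquad \mathcal H=\Big\{\eta_i=\frac{2^{i-1}D}{\tilde G}\sqrt{\frac7{2T}}:1\le i\le N\Big\}.$$

For each $\eta\in\mathcal H$, start from any $\theta_1^\eta\in\Theta$ with weight $\omega_1^\eta=1/N$. In round $t$, output $\theta_t=\sum_\eta\omega_t^\eta\theta_t^\eta$, observe the example, and update

$$\theta_{t+1}^\eta=\Pi_\Theta\big[\theta_t^\eta-\eta\nabla\hat f_t(\theta_t^\eta)\big],\qquad \omega_{t+1}^\eta=\frac{\omega_t^\eta e^{-\alpha\hat f_t(\theta_t^\eta)}}{\sum_{\mu\in\mathcal H}\omega_t^\mu e^{-\alpha\hat f_t(\theta_t^\mu)}},$$

where $\Pi_\Theta$ is the Euclidean projection.

## 5 Theoretical guarantees

The bounds depend on how far the comparators travel.

**Definition 2** (*Path length*) $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

We use one elementary inequality. If a random variable satisfies $|Z|\le1$ and $\mathbb E Z\le0$, then for $\lambda\ge0$,

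$$\mathbb E\,e^{\lambda Z}\le\mathbb E[\cosh\lambda+Z\sinh\lambda]\le\cosh\lambda\le e^{\lambda^2/2}.\tag{1}$$

The first step bounds the exponential by its chord on $[-1,1]$. The last compares power series, using $(2n)!\ge2^nn!$.

**Lemma 3** *For all data and all comparators, ETHOS satisfies*

$$\sum_{t=1}^T\Delta_t\le M_T:=\tilde GD\sqrt T\left(\frac32\sqrt{1+\frac{P_T}D}+\frac{4+\ln N}{\sqrt8}\right).$$

*Proof* Dividing parameters by $D$ and losses by $\tilde GD$ gives the same algorithm with $D=\tilde G=1$, so we work in these units. Then $\alpha^2T=8$, and the learning rates double from $\eta_1=\sqrt{7/(2T)}$ to $\eta_N>1$.

Fix $\eta\in\mathcal H$, put $u_{T+1}=u_T$, and define

$$\Phi_t=\frac1\alpha\ln\frac1{\omega_t^\eta}+\frac1{2\eta}\|\theta_t^\eta-u_t\|^2\ \ge0.$$

The numbers $z^\mu=\hat f_t(\theta_t)-\hat f_t(\theta_t^\mu)$ lie in $[-1,1]$, and their $\omega_t$-average is nonpositive by convexity. So (1) gives

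$$\omega_{t+1}^\eta=\frac{\omega_t^\eta e^{\alpha z^\eta}}{\sum_\mu\omega_t^\mu e^{\alpha z^\mu}}\ge\omega_t^\eta\exp\Big(\alpha\big(\hat f_t(\theta_t)-\hat f_t(\theta_t^\eta)\big)-\frac{\alpha^2}2\Big).$$

Projection does not increase the distance to $u_t$. Expanding the square and using convexity,

$$\|\theta_{t+1}^\eta-u_t\|^2\le\|\theta_t^\eta-u_t-\eta\nabla\hat f_t(\theta_t^\eta)\|^2\le\|\theta_t^\eta-u_t\|^2-2\eta\big(\hat f_t(\theta_t^\eta)-\hat f_t(u_t)\big)+\eta^2.$$

Replacing $u_t$ by $u_{t+1}$ on the far left adds at most $2\|u_{t+1}-u_t\|$, because $a^2-b^2\le2|a-b|$ for $a,b\in[0,1]$. When these estimates are inserted in the potential, $\hat f_t(\theta_t^\eta)$ cancels:

$$\Delta_t\le\Phi_t-\Phi_{t+1}+\frac{\alpha+\eta}2+\frac{\|u_{t+1}-u_t\|}\eta.$$

Summing over $t$ yields

$$\sum_{t=1}^T\Delta_t\le\frac{4+\ln(1/\omega_1^\eta)}\alpha+\frac{\eta T}2+\frac{1+2P_T}{2\eta}.\tag{2}$$

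Define the average excess regret $r$ by $\sum_t\Delta_t=(4+\ln N)/\alpha+rT$. Then $r\le1$, and we must show $r\le\frac32\sqrt{(1+P_T)/T}$. Completing the square turns (2) into

$$r^2-(r-\eta)^2\le\frac{1+2P_T}T\qquad\text{for every }\eta\in\mathcal H.$$

If $r<\frac34\eta_1$, the claim holds because $\eta_1<2/\sqrt T$. Otherwise $r$ lies in one of the adjacent intervals $[\frac34\eta,\frac32\eta]$, $\eta\in\mathcal H$. For that $\eta$ we have $|r-\eta|\le r/3$, so $\frac89r^2\le2(1+P_T)/T$, which is the claim. □

The main theorem follows by taking expectations.

**Theorem 4** *Under Assumptions 1–4, for every $T\ge1$ and all $u_1,\dots,u_T\in\Theta$, ETHOS satisfies $\mathbb E[\mathbf{Reg}_T]\le M_T$.*

*Proof* By Proposition 1 and Lemma 3, $\mathbb E[\mathbf{Reg}_T]=\mathbb E\sum_t\mathbb E_t[\Delta_t]=\mathbb E\sum_t\Delta_t\le M_T$. □

**Remark 1** Since $\ln N=O(\log\log T)$, this is the bound $O(\sqrt{T(1+P_T)})$ in the convention of Qin et al. (2024). It also implies the explicit bound behind their statement, which is the sum of their Eqs. (3) and (4):

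$$\tilde GD\sqrt T\left(\frac34\sqrt{14+8p}+\frac{1+\ln N}{\sqrt8}\right),\qquad p=P_T/D.$$

Indeed $M_T$ is strictly smaller, because $\sqrt2+2\sqrt{1+p}\le\sqrt{12+8p}$.

A second use of (1) gives a guarantee for a single run.

**Theorem 5** *In the setting of Theorem 4, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathbf{Reg}_T\le M_T+2\tilde GD\sqrt{2T\ln(1/\delta)}.$$

*Proof* The variables $Z_t=(\mathbb E_t[\Delta_t]-\Delta_t)/(2\tilde GD)$ satisfy $|Z_t|\le1$ and $\mathbb E_tZ_t=0$. Applying (1) conditionally in each round gives $\mathbb E\exp(\lambda\sum_tZ_t)\le e^{\lambda^2T/2}$. Take $\lambda=\sqrt{2\ln(1/\delta)/T}$. By Markov's inequality, $\sum_tZ_t>\lambda T$ has probability at most $e^{-\lambda^2T/2}=\delta$. Since $\mathbf{Reg}_T=\sum_t\Delta_t+2\tilde GD\sum_tZ_t$, Lemma 3 finishes the proof. □

For the lower bound we work, as Qin et al. do, with linear estimators in dimension $T$. We keep the orthogonal covariates of Cesa-Bianchi et al. (1996) and the blocks of Zhang et al. (2018). The standard device of random signs lets one construction handle all path lengths.

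**Theorem 6** *Let $h(x;\theta)=\theta^\top x$, and let $\mathcal X$ and $\Theta$ be the balls in $\mathbb R^T$ about the origin with radii $A$ and $D/2$. Put $b=\min\{2B,AD/2\}$. For every $\rho\in[0,TD]$ and every online algorithm, there are distributions satisfying Assumptions 1–4 and comparators with $P_T\le\rho$, all fixed in advance, such that*

$$\mathbb E[\mathbf{Reg}_T]\ge\frac{b^2}4\sqrt{T(1+\rho/D)}.$$

*Proof* Let $m=\max\{1,\rho/D\}$ and $L=\lceil T/m\rceil$, so that $L\le2T/m\le4T/(1+\rho/D)$. Cut the rounds into blocks of length $L$, the last possibly shorter, and let $I(t)$ be the block containing $t$. Assign treatments by fair coins. With independent uniform signs $\sigma_t$ and the standard basis $e_t$, set

$$x_t=\frac{2b}De_t,\qquad Y_t(w)=\frac{wb\sigma_t}2,\qquad u_t=\frac D{2\sqrt L}\sum_{s\in I(t)}\sigma_se_s\in\Theta.$$

The number of comparator changes is an integer below $m$, hence at most $\rho/D$. Thus $P_T\le\rho$.

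The effect in round $t$ is $b\sigma_t$, which is independent of $\theta_t$, so $\mathbb Ef_t(\theta_t)\ge b^2/2$. On the other hand,

$$f_t(u_t)=\tfrac{b^2}2(1-L^{-1/2})^2\le\tfrac{b^2}2(1-L^{-1/2}).$$

Averaged over the signs, the expected regret is therefore at least $b^2T/(2\sqrt L)\ge\frac{b^2}4\sqrt{T(1+\rho/D)}$. Some fixed choice of signs attains at least this average. □

## 6 The role of the initial weights

We now show that the term $\sqrt T\ln N$ in $M_T$ is not a loss in our analysis. The main theorem of Qin et al. (2024) needs their convention on $\log\log T$, even for a constant comparator. The point is asymptotic and has no bearing on practical horizons.

**Proposition 7** *There is a one-dimensional instance, with constants independent of $T$ and with $P_T=0$, on which ETHOS started at zero satisfies, for every even $T$,*

$$\mathbf{Reg}_T\ge\tfrac83\sqrt{2T}\,\ln(N/64)=\Omega(\sqrt T\log\log T).$$

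*Proof* Take $\Theta=[-1,1]$, $x_t=1$, $h(x;\theta)=\theta x$ and $u_t=0$. Let $\tau_t=(-1)^t$ and $Y_t(w)=w\tau_t/2$, and assign treatments by fair coins. Then $\hat f_t=f_t$. The assumptions hold with $D=2$, $H=G=1$, $B=1/2$ and $\varepsilon=1/14$. Hence $\tilde G=8$, $1/\alpha=4\sqrt{2T}$, and $\eta_N<\frac12\sqrt{2+7/(2T)}<1$.

The projection is never active, since each gradient step gives the convex combination $(1-\eta)\theta_t^\eta+\eta\tau_t$. Thus $s_t^\eta=-\tau_t\theta_t^\eta$ obeys

$$s_1^\eta=0,\qquad s_{t+1}^\eta=\eta-(1-\eta)s_t^\eta.$$

It follows that $0\le s_t^\eta\le\eta$ and $s_t^\eta+s_{t+1}^\eta\ge\eta$. The excess loss $c_t^\eta=f_t(\theta_t^\eta)-f_t(0)=s_t^\eta+\frac12(s_t^\eta)^2$ lies between $s_t^\eta$ and $\frac32s_t^\eta$. In particular, $\alpha\sum_tc_t^{\eta_i}\ge\alpha\eta_iT/2\ge2^i/64$.

We next use Jensen's inequality, as in the usual comparison with the mix loss (de Rooij et al., 2014):

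$$f_t(\theta_t)-f_t(0)\ge\sum_\eta\omega_t^\eta s_t^\eta\ge\frac23\sum_\eta\omega_t^\eta c_t^\eta\ge-\frac2{3\alpha}\ln\sum_\eta\omega_t^\eta e^{-\alpha c_t^\eta}.$$

Since $\omega_t^\eta$ is proportional to $\exp(-\alpha\sum_{j<t}c_j^\eta)$, the logarithms telescope, giving

$$\mathbf{Reg}_T\ge-\frac2{3\alpha}\ln\Big(\frac1N\sum_{i=1}^Ne^{-2^i/64}\Big)\ge\frac2{3\alpha}\ln\frac N{64}.$$

The last step uses $e^{-x}\le1/x$. □

Favoring small learning rates at the start removes the term, as Zhang et al. (2018) showed with weights proportional to $1/(i(i+1))$. Geometric weights make this a quick consequence of (2).

**Proposition 8** *If ETHOS starts with $\omega_1^{\eta_i}\propto2^{-i}$, then Lemma 3 and Theorems 4 and 5 hold with $M_T$ replaced by $3\tilde GD\sqrt{2T(1+P_T/D)}$.*

*Proof* Use the units of Lemma 3. The derivation of (2) allows any positive initial weights, and now

$$\alpha^{-1}\ln(1/\omega_1^{\eta_i})\le i/\alpha\le2^{i-1}\sqrt{T/8}\le\eta_iT/4.$$

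Write $\sum_t\Delta_t=\sqrt{2T}+rT$, so that $r\le1$. Then (2) gives $r\le\frac34\eta+(1+2P_T)/(2\eta T)$ for all $\eta\in\mathcal H$.

If $r<\eta_1$, then $rT<2\sqrt T$. Otherwise some $\eta\in\mathcal H$ lies in $(r/2,r]$, which gives $r/4\le(1+2P_T)/(rT)$. In both cases $rT\le2\sqrt{2T(1+P_T)}$, proving the new form of Lemma 3. The proofs of Theorems 4 and 5 are unchanged. □

## 7 Conclusion

The regret guarantee for ETHOS follows from one potential and a learning rate matched to the average excess regret. The argument needs only convexity, the projection inequality and a chord of the exponential. It also identifies the uniform initial weights as the source of the $\log\log T$ term.

Our upper bounds use the quadratic form of the loss only in Propositions 1 and 2. They therefore extend to any convex surrogate with bounded gradients and conditionally unbiased differences. A natural next question is whether an equally short argument can exploit curvature to give faster HTE tracking in fixed dimension.

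## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal, 19*(3), 357–367.

Bansal, N., & Gupta, A. (2019). Potential-function proofs for gradient methods. *Theory of Computing, 15*(4), 1–32.

Cesa-Bianchi, N., Long, P., & Warmuth, M. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks, 7*(3), 604–619.

de Rooij, S., van Erven, T., Grünwald, P. D., & Koolen, W. M. (2014). Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research, 15*, 1281–1316.

Freund, Y., & Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior, 29*, 79–103.

Hill, J. L. (2011). Bayesian nonparametric modeling for causal inference. *Journal of Computational and Graphical Statistics, 20*(1), 217–240.

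Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Horvitz, D. G., & Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association, 47*, 663–685.

Hu, Z., Wang, G., & Abernethy, J. (2023). Minimizing dynamic regret on geodesic metric spaces. arXiv:2302.08652.

Koolen, W. M., & van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. In *Conference on Learning Theory*, pp. 1155–1175.

Qin, T., Li, L.-F., Wang, T.-Z., & Zhou, Z.-H. (2024). Tracking treatment effect heterogeneity in evolving environments. *Machine Learning, 113*, 3653–3673.

Wager, S., & Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association, 113*, 1228–1242.

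Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., & Zhang, L. (2026a). From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968.

Wang, Y.-H., Zhao, P., & Zhou, Z.-H. (2026b). On the relation between interval regret and dynamic regret. arXiv:2609.34423.

Zhang, L., Lu, S., & Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. In *Advances in Neural Information Processing Systems 31*. arXiv:1810.10815.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pp. 928–936.
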